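# On Recognizing Differences of Convex Functions from the Area of the Mordukhovich Subdifferential

Claude

*Autonomous unpublished manuscript*

**Abstract** For a difference of sublinear (DS) functions on $\mathbb R^n$, the Mordukhovich subdifferential at the origin is the union of the Fréchet subdifferential and a set of finite $(n-1)$-dimensional Hausdorff measure. We prove a converse for every $n\ge2$: a real-valued, lower semicontinuous, positively homogeneous function is DS if and only if its sum with every sublinear function has this property. The sublinear summand can be omitted only for $n=2$.

Likewise, a proper lower semicontinuous function on an open convex subset of $\mathbb R^m$ is a difference of finite convex (DC) functions if and only if, after the addition of any finite convex function, its subdifferential graph has finite $m$-dimensional measure over compact sets. The proof counts local minimizers under linear perturbations. We also show for $m\ge 2$ that, up to null sets, the DC functions are exactly the functions that remain Monge–Ampère functions in the sense of Fu after the addition of any finite convex function.

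**2020 Mathematics Subject Classification.** Primary 49J52; Secondary 26B25, 49Q15, 52A20, 90C26

**Key words:** Mordukhovich subdifferential, difference of convex functions, quasidifferentiability, Hausdorff measure, local minimizers, Monge–Ampère functions

## 1 Introduction

Differences of convex functions are among the few non-convex functions whose subdifferentials admit an exact calculus. Baier, Farkhi and Roshchina [3] used this calculus to compute the Mordukhovich subdifferential of a DS function on $\mathbb R^2$. The result is a convex set, the Fréchet subdifferential, together with a one-dimensional remainder. For $|x_1|+|x_2|-2\|x\|$, for instance, the remainder consists of four segments and four circular arcs.

Such a computation starts from a representation of the function as a difference. The question of which functions have one goes back to Alexandrov [1]; see the surveys [2, 11]. For positively homogeneous functions it amounts to recognizing quasidifferentiability [4]. In one variable, the answer is that the derivative has locally bounded variation. In several variables there are criteria that postulate cyclically monotone maps [5], which is close to postulating the convex components. A proposed criterion using convex curves was refuted in [19]. We ask whether the answer can be read off from the size of the subdifferential.

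A necessary condition of this kind is known. Building on [6, 15], Fu, Pokorný and Rataj [9] proved that the subdifferential graph of a DC function of $m$ variables has locally finite $m$-dimensional measure. Pokorný and Rataj [17] had shown that DC functions are Monge–Ampère functions [8], which means that the graph of the gradient can be completed to a Lagrangian cycle of locally finite mass. These are the closest earlier results. Finite measure alone does not imply the DC property when $m\ge2$ (Example 4.1).

We show that both conditions become sufficient once they are required to survive the addition of convex functions. Theorem 3.9 states that a proper lower semicontinuous function $f$ on an open convex set is finite and DC if and only if the graph of $\partial_M(f+h)$ has finite measure over compact sets for every finite convex $h$. Neither continuity nor directional differentiability is assumed. Theorem 3.12 treats real-valued, lower semicontinuous, positively homogeneous functions and uses only the subdifferential at the origin. Its planar case is the classical one-variable criterion in geometric form. Theorem 3.14 is the corresponding statement for Monge–Ampère functions.

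These theorems also mark the limit of the approach in [3]. Among real-valued lower semicontinuous homogeneous functions, the DS functions form the largest class that is stable under adding sublinear functions and has remainders of finite area (Corollary 3.13).

The proofs for subdifferentials use the number of local minimizers of $f+h-\langle v,\cdot\rangle$, integrated over $v$. This is a variant of Banach's indicatrix and of the positive extrinsic curvature in [16]. A slicing argument turns bounds on this integral into weighted bounds on the Hessians of the mollifications of $f$. Convex duality then produces a decomposition. That step rests on a determinant inequality whose proof we take from Serre [18]. For functions bounded below on a bounded convex domain, the argument determines the least Lipschitz constant of the first convex component up to dimensional factors (Theorem 3.8).

Section 2 fixes notation and lists the results that we quote. The theorems are proved in Section 3. The examples in Section 4 test their assumptions, and Section 5 names two open questions.

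## 2 Preliminaries

Lower semicontinuous (lsc) functions take values in $(-\infty,+\infty]$ and are *proper* if they are finite somewhere. A function on an open convex set is *DC* if it is a difference of two finite convex functions. A function on $\mathbb R^n$ is *DS* if it is a difference of two finite sublinear functions.

We write $\mathcal H^m$ for Hausdorff measure, $\kappa_m$ for the volume of the unit ball in $\mathbb R^m$, and $U\Subset\Omega$ if the closure of $U$ is a compact subset of $\Omega$. A *box* is a product of bounded nondegenerate intervals. It is *rational* if their endpoints are. We fix an even mollifier $\rho_\delta\ge0$ supported in the ball of radius $\delta$, and put $U_\delta=\{x\mid\operatorname{dist}(x,\mathbb R^m\setminus U)>\delta\}$.

Let $\mathcal C$ be the completely metrizable space of finite convex functions on $\mathbb R^m$ with locally uniform convergence, and let $\mathcal C_r=\{h\in\mathcal C\mid\operatorname{Lip}h\le r\}$. An $r$-Lipschitz convex function on an open convex set extends to a member of $\mathcal C_r$, namely the supremum of its tangent affine functions.

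The $C^1$ functions are residual in $\mathcal C$. Indeed, the functions with $\operatorname{diam}\partial h(x)\ge1/j$ for some $\|x\|\le j$ form a closed set, which has empty interior by mollification.

We denote by $\mathcal K$ the complete space of nonempty compact convex subsets of $\mathbb R^n$ with the Hausdorff metric, and by $\delta^*(\cdot,K)$ the support function of $K$.

At a point where $f$ is finite, the *Fréchet* and *Mordukhovich subdifferentials* [14] are
$$\partial_Ff(x)=\Big\{v\ \Big|\ \liminf_{y\to x}\frac{f(y)-f(x)-\langle v,y-x\rangle}{\|y-x\|}\ge0\Big\},$$
$$\partial_Mf(x)=\{\lim v_j\mid v_j\in\partial_Ff(x_j),\ x_j\to x,\ f(x_j)\to f(x)\}.$$
Elsewhere they are empty. For locally Lipschitz $f$ both lie in the Clarke subdifferential $\partial_{Cl}f(x)$. For a real-valued positively homogeneous $f$ we have $\partial_Ff(0)=\{w\mid\langle w,\cdot\rangle\le f\}$, and we define the *remainder*
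$$R(f)=\partial_Mf(0)\setminus\partial_Ff(0).$$

We use the following published results.

**(A)** If $f$ is DC on $\Omega\subset\mathbb R^m$, the graph of $\partial_{Cl}f$ over each compact subset of $\Omega$ has finite $m$-dimensional upper Minkowski content, and hence finite $\mathcal H^m$ measure [9, Lemma 3.5]; see also [20, Corollary 4.15].

**(B)** Let $\pi$ be an orthogonal projection of $\mathbb R^k$ onto $\mathbb R^m$ and let $E\subset\mathbb R^k$. If a measurable function $N\ge0$ satisfies $N(v)\le\#(E\cap\pi^{-1}(v))$ almost everywhere, then $\int N\le\mathcal H^m(E)$ [7, 2.10.11].

**(C)** A locally DC function on an open convex set is DC, and compositions of DC maps are DC [10].

**(D)** If $\gamma>0$ is smooth on $\mathbb T=\mathbb R^m/\mathbb Z^m$ and $c=(\int_{\mathbb T}\gamma)^{1/m}$, there is $\varphi\in C^\infty(\mathbb T)$ with $cI+D^2\varphi>0$ and $\det(cI+D^2\varphi)=\gamma$ [13].

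For $f$ lsc on an open set $U\subset\mathbb R^m$, let $N(f,U;v)$ be the number of local minimizers of $f-\langle v,\cdot\rangle$ in $U$ at which $f$ is finite. Put
$$\Phi(f,U)=\int_{\mathbb R^m}N(f,U;v)\,dv.$$
This quantity is monotone in $U$, additive over disjoint open sets, and unchanged when an affine function is added to $f$. For an invertible linear map $L$,
$$\Phi(f\circ L,L^{-1}U)=|\det L|\,\Phi(f,U).\tag{1}$$
The next lemma justifies the definition.

**Lemma 2.1.** *Let $f$ be lsc on an open set $U$.*

(i) *For almost every $v$, each local minimizer of $f-\langle v,\cdot\rangle$ is the only minimizer on all sufficiently small closed rational boxes containing it in their interior. Moreover, distinct local minimizers have distinct values.*

(ii) *$N(f,U;\cdot)$ is measurable. If continuous functions $\varphi_j$ converge locally uniformly to $\varphi$, then $\Phi(f+\varphi,U)\le\liminf_j\Phi(f+\varphi_j,U)$.*

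*Proof.* For compact $B\subset U$, the function $\mu_B(v)=\min_B(f-\langle v,\cdot\rangle)$ is either identically $+\infty$ or concave and Lipschitz. Where it is differentiable, the minimizer is unique and equals $-\nabla\mu_B(v)$. The gradients of two Lipschitz functions agree almost everywhere on the set where the functions agree. Hence $\{\mu_B=\mu_{B'}<\infty\}$ is null if $B\cap B'=\emptyset$. There are countably many rational boxes, so (i) follows.

Consequently, $N$ equals almost everywhere the supremum $N^*$ of the numbers of pairwise disjoint closed rational boxes $B\subset U$ with $\mu_B(v)<\mu_{\operatorname{bd}B}(v)$. These strict inequalities persist under small uniform perturbations. Thus $N^*$ is lsc in $v$ and in $\varphi$, and Fatou's lemma gives (ii). $\square$

If $f$ is jointly lsc in its argument and in some parameters, then $N^*$ is jointly Borel in $v$ and these parameters. This justifies our applications of Fubini's theorem.

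Finally, let $f$ be lsc and $f(x_0)<\infty$. Minimizing $f+k\|\cdot-x_0\|^2$ on a small ball, with $k$ large, gives a point $x_1$ arbitrarily close to $x_0$ and a vector $p$ such that
$$f(x_1)\le f(x_0),\qquad f(x)\ge f(x_1)+\langle p,x-x_1\rangle-k\|x-x_1\|^2\quad\text{near }x_1.\tag{2}$$

## 3 The Mordukhovich Subdifferential and the DC Property

We begin with one variable, where no convex perturbation is needed.

**Lemma 3.1.** *Let $\varphi$ be proper and lsc on a bounded open interval $J$, with $A=\Phi(\varphi,J)<\infty$. Then $\varphi$ is finite and locally Lipschitz, and*
$$\int\varphi\,\eta''\le A\qquad(\eta\in C_c^\infty(J),\ 0\le\eta\le1).\tag{3}$$
*Moreover, $g-\varphi$ is convex for some $g\in\mathcal C_A$.*

*Proof.* Let $t_0<t_1<t_2$ and $\varphi(t_1)<\infty$. Suppose that $s$ is greater than the chord slope on $[t_0,t_1]$ and smaller than that on $[t_1,t_2]$, where infinite slopes are allowed. Then $\varphi(t)-st$ has a local minimizer in $(t_0,t_2)$. If $\varphi(t_0)$ or $\varphi(t_2)$ were infinite, this would hold for a half-line of values $s$. So $\varphi$ is finite.

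For nodes $t_0<\dots<t_k$ in $J$, let $s_i$ be the chord slope on $[t_{i-1},t_i]$. For fixed $s$, no two indices with $s_i<s<s_{i+1}$ are adjacent, so they give distinct local minimizers. Integration over $s$ yields
$$\sum_i(s_{i+1}-s_i)^+\le A.\tag{4}$$
In particular, a later slope exceeds an earlier one by at most $A$. Comparison with one fixed chord on each side of a compact subinterval shows that $\varphi$ is Lipschitz there.

By (4), inequality (3) holds for the piecewise linear interpolants of $\varphi$, and therefore for $\varphi$. It follows that $\varphi''$ is a locally finite measure whose positive part has mass at most $A$. Take $g$ with $g''=(\varphi'')^+$ and $g'=0$ to the left of $J$. $\square$

The next lemma shows that a convex kink of any strength turns local minimizers on almost every hyperplane into local minimizers in the whole space. The kink does not have to dominate a Lipschitz constant.

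**Lemma 3.2.** *Let $m\ge2$, let $V\subset\mathbb R^{m-1}$ be open, and let $J$ be a bounded open interval. Let $F(y,t)$ be lsc on $V\times J$ with $\Phi(F,V\times J)<\infty$. Call $w\in\mathbb R^{m-1}$ good if $\int N(F,V\times J;(w,s))\,ds<\infty$, so that almost every $w$ is good.*

(i) *For good $w$ and a closed box $B\subset V$, put*
$$\mu(t)=\min_B\big(F(\cdot,t)-\langle w,\cdot\rangle\big),\qquad\nu(t)=\min_{\operatorname{bd}B}\big(F(\cdot,t)-\langle w,\cdot\rangle\big).$$
*Then $\{\mu<\nu\}$ is open, and $\mu$ is locally Lipschitz on it.*

(ii) *For each $\varepsilon>0$ and almost every $a\in J$,*
$$\varepsilon\,\Phi(F(\cdot,a),V)\le\Phi\big(F+\tfrac\varepsilon2|t-a|,\,V\times J\big).$$

*Proof.* (i) Both $\mu$ and $\nu$ are lsc. Let $\mu(a)<c<\nu(a)$, choose an open interval $J'\ni a$ on which $\nu>c$, and put $\varphi=\min\{\mu,c\}$.

Suppose that $t\in J'$ locally minimizes $\varphi(t)-st$, where $s\ne0$. Then $\varphi(t)<c$, since otherwise $t$ would locally minimize $c-st$. Hence $\mu(t)$ is attained at an interior point $y$ of $B$. As $\mu\ge\varphi$, the point $(y,t)$ locally minimizes $F-\langle(w,s),\cdot\rangle$.

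Therefore $\Phi(\varphi,J')<\infty$, and $\varphi$ is locally Lipschitz by Lemma 3.1. Near $a$ we thus have $\mu=\varphi<c<\nu$.

(ii) By (i), $\mu$ is differentiable almost everywhere on $\{\mu<\nu\}$. Differentiability there can be tested with rational increments, so it is a measurable condition on $(w,a)$. By Fubini's theorem and Lemma 2.1, the following holds for almost every $a$ and almost every $w$. Each local minimizer $y$ of $F(\cdot,a)-\langle w,\cdot\rangle$ is an interior minimizer on a rational box $B$ for which $\mu(a)<\nu(a)$ and $\mu'(a)$ exists.

If $|s-\mu'(a)|<\varepsilon/2$, then for $y'\in B$ and $t$ near $a$,
$$F(y',t)-\langle w,y'\rangle-st+\tfrac\varepsilon2|t-a|\ \ge\ \mu(t)-st+\tfrac\varepsilon2|t-a|\ \ge\ \mu(a)-sa,$$
with equality at $(y,a)$. So each such $y$ gives a local minimizer for an interval of values $s$ of length $\varepsilon$. Integrate over $s$ and $w$. $\square$

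We now iterate the lemma. Fix $\varepsilon>0$, and for $S\subset\{2,\dots,m\}$ put
$$h_{a,S}(x)=\frac\varepsilon2\sum_{i\in S}|x_i-a_i|,\qquad h_a=h_{a,\{2,\dots,m\}}.$$
An lsc function $F$ on an open box $W=J_1\times\dots\times J_m$ is *admissible* if $\Phi(F+h_{a,S},W)<\infty$ for every $S$, including $S=\emptyset$, and almost every $a\in W$.

**Lemma 3.3.** *Let $F$ be admissible on $W$.*

(i) *For almost every $a\in W$,*
$$\varepsilon^{m-1}\,\Phi\big(F(\cdot,a_2,\dots,a_m),J_1\big)\le\Phi(F+h_a,W).$$

(ii) *Let $B\subset W$ be a closed box and $v\in\mathbb R^m$. If the minimum of $F-\langle v,\cdot\rangle$ on $B$ is smaller than its minimum on $\operatorname{bd}B$, then it equals the essential infimum on $B$.*

*Proof.* For $m=1$, (i) is trivial and (ii) follows from the continuity in Lemma 3.1. Let $m\ge2$, write $W=W'\times J_m$, and argue by induction.

For $S\subset\{2,\dots,m-1\}$, Lemma 3.2(ii) and Fubini's theorem give
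$$\varepsilon\,\Phi\big(F(\cdot,a_m)+h_{a,S},W'\big)\le\Phi\big(F+h_{a,S\cup\{m\}},W\big)<\infty$$
for almost every $a$. Hence almost every slice $F(\cdot,a_m)$ is admissible. The choice $S=\{2,\dots,m-1\}$ and the induction hypothesis prove (i).

For (ii), write $B=B'\times[\alpha,\beta]$ and $v=(w,s)$. Each of the three quantities involved is Lipschitz in $v$ or identically $+\infty$, so we may assume that $w$ is good. Define $\mu,\nu$ using $B'$.

A minimizer $(y,a)$ on $B$ satisfies $\alpha<a<\beta$ and $\mu(a)<\nu(a)$. By Lemma 3.2(i), $\mu$ is continuous and smaller than $\nu$ near $a$. By induction, for almost every $t$ near $a$ the essential infimum of $F(\cdot,t)-\langle w,\cdot\rangle$ on $B'$ is $\mu(t)$. Fubini's theorem gives (ii). $\square$

To pass from segments to Hessians we need a matrix function. Let $G,Q$ be symmetric matrices with $G>0$. Write $\operatorname{cof}G=(\det G)G^{-1}$ and $\langle G,Q\rangle=\operatorname{tr}(GQ)$. Choose a basis $b_1,\dots,b_m$ with
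$$\langle Gb_k,b_l\rangle=\delta_{kl},\qquad\langle Qb_k,b_l\rangle=\lambda_k\delta_{kl}.\tag{5}$$
Since $G^{-1}=\sum_kb_kb_k^\top$, we have
$$P(G,Q):=\max\{\langle S,Q\rangle\mid0\le S\le\operatorname{cof}G\}=\det G\sum_k\lambda_k^+.\tag{6}$$
The function $P$ is continuous, nonnegative, sublinear in $Q$, and homogeneous of degree $m-1$ in $G$.

Let $U$ be bounded, open and convex. We say that $f\in L^1(U)$ has *property $(r,A)$* if
$$\int_{U_\delta}P\big(D^2H,D^2(f*\rho_\delta)\big)\,dx\le A\tag{7}$$
for every $\delta>0$ and every smooth $H$ on $U_\delta$ with $D^2H>0$ and $\|\nabla H\|<r$.

**Proposition 3.4.** *Let $m\ge2$, $r>0$, and let $f$ be bounded and lsc on a bounded open convex set $U$. If $\Phi(f+h,U)\le A<\infty$ for all $h\in\mathcal C_r$, then $f$ has property $(r,A)$.*

*Proof.* Fix $\delta$, $H$, a compact set $Z\subset U_\delta$ and $\theta\in(0,1/2)$. Put $u=f*\rho_\delta$.

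*Step 1: We make $H$ quadratic on small cubes.* Let $C_i$ be the cubes of a grid of side $\ell$ that meet $Z$. For small $\ell$ they lie in a fixed open convex set $V\Subset U_\delta$. Let $x_i$ be their centres, and let $C_i'$ and $C_i''$ be the concentric open cubes of sides $(1-\theta)\ell$ and $(1-2\theta)\ell$.

Let $q_i$ be the second-order Taylor polynomial of $H$ at $x_i$. Choose rescaled copies $\zeta_i$ of one smooth cut-off function, supported in the interior of $C_i$ and equal to $1$ on $C_i'$. Then
$$\widetilde H=H+\sum_i\zeta_i(q_i-H)$$
differs from $H$ by $O(\ell)$ in $C^2(V)$. For small $\ell$ it is strongly convex on $V$, satisfies $\|\nabla\widetilde H\|<r$, and equals $q_i$ on $C_i'$.

*Step 2: We construct a polyhedral function.* Choose the basis (5) for $G_i=D^2H(x_i)$ and $Q=D^2u(x_i)$, and use the coordinates $x=x_i+\sum_k\xi_kb_k$ on $C_i$. Then $d\xi=\sqrt{\det G_i}\,dx$, and $q_i$ is $\|\xi\|^2/2$ plus an affine function.

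Let $h$ be the maximum of the tangent affine functions of $\widetilde H$ at the points of $C_i'$ with $\xi\in\varepsilon\mathbb Z^m$, taken over all $i$. Thus $h\in\mathcal C_r$.

At a point of $C_i''$, the tangent function of the nearest lattice point lies below $\widetilde H$ by at most $m\varepsilon^2/8$. By strong convexity, the tangent functions from the other cubes lie below $\widetilde H$ by a positive amount independent of $\varepsilon$. For small $\varepsilon$ we therefore have on $C_i''$
$$h=\text{affine}+\sum_k\psi(\xi_k),\qquad\psi(t)=\max_{j\in\mathbb Z}\big(j\varepsilon t-j^2\varepsilon^2/2\big).$$
The slope of $\psi$ jumps by $\varepsilon$ at each point of $\varepsilon(\mathbb Z+\frac12)$.

An *edge* is an open segment $e\subset C_i''$ on which one coordinate $\xi_k$ runs between consecutive points of $\varepsilon(\mathbb Z+\frac12)$, while every other coordinate has a fixed value $a_l$ in this set. Near each point of $e$,
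$$h=\text{affine}+\frac\varepsilon2\sum_{l\ne k}|\xi_l-a_l|,\tag{8}$$
with the same affine function along $e$.

*Step 3: We count minimizers near the edges.* For each edge choose a test function $\eta_e$ of $\xi_k$, compactly supported in $e$, with $0\le\eta_e\le1$. The convex hulls of these supports have pairwise disjoint open neighbourhoods $O_e\subset U_\delta$ on which (8) holds.

For small $\varepsilon$, the functions $h_{a,S}$ formed in any of our finitely many coordinate systems belong to $\mathcal C_r$. Hence $f$ is admissible on all rational boxes of these systems that lie in $U$, with any coordinate taken as the first one.

For almost every $z$ with $\|z\|<\delta$, Lemma 3.3(i) applies to the line through $e-z$ in every such box that it meets. Choose a box inside $O_e-z$ containing the translated support of $\eta_e$. Together with (1) and (3), the lemma gives
$$\Phi\big(f+h(\cdot+z),O_e-z\big)\ge\sqrt{\det G_i}\;\varepsilon^{m-1}\int_ef(x-z)\,\eta_e''\,d\xi_k.$$
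The left-hand sides add up to at most $A$. We average with the weight $\rho_\delta(z)$, integrate by parts twice, and take the supremum over the $\eta_e$. This yields
$$\sum_e\sqrt{\det G_i}\;\varepsilon^{m-1}\int_e\langle D^2u\,b_k,b_k\rangle^+\,d\xi_k\le A.$$

*Step 4: We pass to the limit.* As $\varepsilon\to0$, these Riemann sums give
$$\sum_i\det G_i\int_{C_i''}\sum_k\langle D^2u(x)b_k,b_k\rangle^+\,dx\le A.$$
The vectors $b_k$ are bounded independently of $i$ and $\ell$. Letting $\ell\to0$ and using (6), we obtain $(1-2\theta)^m\int_ZP(D^2H,D^2u)\le A$. Since $\theta$ and $Z$ are arbitrary, (7) follows. $\square$

The next two lemmas produce a convex function from (7). We work on the torus $\mathbb T$, with $m\ge2$. A symmetric matrix field or matrix measure $S$ is called *balanced* if $\int\langle S,D^2\varphi\rangle=0$ for all $\varphi\in C^\infty(\mathbb T)$. Mollification preserves this property.

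**Lemma 3.5.** *Let $\sigma\ge0$ be smooth and balanced, with $\int\operatorname{tr}\sigma=m$, and let $\tau=(\mathrm em)^{1/(m-1)}$. There is $\varphi\in C^\infty(\mathbb T)$ such that $G=\tau I+D^2\varphi$ satisfies $G>0$ and $\operatorname{cof}G>\sigma$.*

*Proof.* We first show that every smooth balanced $S>0$ satisfies
$$\int(\det S)^{1/(m-1)}\le\Big(\frac1m\int\operatorname{tr}S\Big)^{m/(m-1)}.\tag{9}$$
The argument is Serre's, given in [18] for divergence-free fields. Apply (D) with $\gamma=(\det S)^{1/(m-1)}$. By the inequality of arithmetic and geometric means,
$$c\int\operatorname{tr}S=\int\langle S,cI+D^2\varphi\rangle\ge m\int(\gamma\det S)^{1/m}=mc^m,$$
which is (9).

Let $\mathcal G$ be the nonempty open set of continuous fields $G>0$ with $\operatorname{cof}G>\sigma$. For a unit vector $l$, the number $\langle(\operatorname{cof}G)l,l\rangle$ is the determinant of the quadratic form $G$ restricted to $l^\perp$. Its $(m-1)$-th root is concave and nondecreasing in $G$. Hence $\mathcal G$ is convex and stable under the addition of positive semidefinite fields.

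Suppose that $\mathcal G$ contains no field $\tau I+D^2\varphi$. Separation gives a nonzero matrix measure $\sigma'$ with $\langle\sigma',G\rangle\ge\langle\sigma',\tau I+D^2\varphi\rangle$ for all $G\in\mathcal G$ and all $\varphi$. It follows that $\sigma'$ is balanced and positive semidefinite. Normalizing its total trace to be $m$, we have $\langle\sigma',G\rangle\ge m\tau$ on $\mathcal G$.

For $\alpha>0$ put
$$S=\sigma+(m-1)\,\sigma'*\rho_\delta+\alpha I,\qquad E=(\det S)^{1/(m-1)}S^{-1}.$$
Then $\operatorname{cof}E=S$. If $\delta$ is small, $\operatorname{cof}E(y)\ge\sigma(x)+\frac\alpha2I$ whenever $\|x-y\|\le\delta$. The concavity noted above gives $E*\rho_\delta\in\mathcal G$. By (9),
$$m\tau\le\int\langle\sigma'*\rho_\delta,E\rangle\le\frac1{m-1}\int\langle S,E\rangle\le\frac m{m-1}(m+\alpha)^{m/(m-1)}.$$
Letting $\alpha\to0$ gives $\tau^{m-1}\le m\big(1+\frac1{m-1}\big)^{m-1}<\mathrm em$, a contradiction. $\square$

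**Lemma 3.6.** *Let $Q$ be a continuous symmetric field on $\mathbb T$. Suppose that $\int P(I+D^2\varphi,Q)\le A$ for all $\varphi\in C^\infty(\mathbb T)$ with $I+D^2\varphi>0$. Then for each $t>\mathrm eA$ there is $\varphi\in C^\infty(\mathbb T)$ with*
$$tI+D^2\varphi>0\quad\text{and}\quad tI+D^2\varphi>Q.$$

*Proof.* Otherwise we can separate the pairs $(tI+D^2\varphi,\ tI+D^2\varphi-Q)$ from the open cone of pairs of positive definite continuous fields. This gives positive semidefinite measures $\sigma_0,\sigma_1$, not both zero, with
$$\langle\sigma_0+\sigma_1,\ tI+D^2\varphi\rangle\le\langle\sigma_1,Q\rangle\quad\text{for all }\varphi.$$
So $\sigma=\sigma_0+\sigma_1$ is balanced. Normalizing its total trace to be $m$, we get $mt\le\langle\sigma_1,Q\rangle$.

Apply Lemma 3.5 to $\sigma*\rho_\delta$. The resulting field $G$ satisfies $0\le\sigma_1*\rho_\delta\le\operatorname{cof}G$. By (6),
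$$\int\langle\sigma_1*\rho_\delta,Q\rangle\le\int P(G,Q)\le\tau^{m-1}A=\mathrm emA.$$
As $\delta\to0$ we obtain $t\le\mathrm eA$, a contradiction. $\square$

**Proposition 3.7.** *Let $m\ge2$, let $U$ be bounded, open and convex, and let $f\in L^1(U)$ have property $(r,A)$ with $r,A>0$. Then $f=g-k$ almost everywhere, where $k$ is finite and convex on $U$, $g\in\mathcal C$, and*
$$\operatorname{Lip}g\le3(2\sqrt m)^m\,r^{1-m}A.$$

*Proof.* The statement is invariant under translations and under the scalings $f\mapsto\lambda f(\cdot/\lambda)$. So assume $U\subset(-\frac12,\frac12)^m$.

Let $\varphi$ be periodic with $I+D^2\varphi>0$. On each line in the $i$-th coordinate direction, $\partial_i\varphi$ is $1$-periodic, has a zero, and has derivative greater than $-1$. Thus $|\partial_i\varphi|\le1$, and
$$\|x+\nabla\varphi(x)\|<2\sqrt m\qquad(x\in U).\tag{10}$$

Choose $\chi\in C_c(U_\delta)$ with $0\le\chi\le1$ and $\chi=1$ on $U_{2\delta}$. Extend $Q=\chi D^2(f*\rho_\delta)$ by zero to the cube, and then periodically. By (7), (10) and the homogeneity of $P$, Lemma 3.6 applies with the constant $A'=(2\sqrt m/r)^{m-1}A$.

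With $t=3A'$ we obtain a convex function $g_\delta=t\|x\|^2/2+\varphi$ such that $g_\delta-f*\rho_\delta$ is convex on $U_{2\delta}$. By (10), $g_\delta$ is $2\sqrt m\,t$-Lipschitz on $U$. After subtracting constants, a subsequence of the $g_\delta$ converges uniformly on $U$ as $\delta\to0$. We extend the limit to $g\in\mathcal C$ with the same Lipschitz bound. Then $g-f$ is an $L^1_{\rm loc}$ limit of convex functions, so it agrees almost everywhere with a convex function. $\square$

Our first main result compares the number of local minimizers with the size of the best decomposition. For $f$ on $U$ put
$$d(f)=\inf\{\operatorname{Lip}g\mid g\in\mathcal C,\ g-f\text{ is finite and convex on }U\},\qquad A_r(f)=\sup_{h\in\mathcal C_r}\Phi(f+h,U),$$
where $\inf\emptyset=+\infty$.

**Theorem 3.8.** *Let $U\subset\mathbb R^m$ be bounded, open and convex, and let $f$ be proper, lsc and bounded below on $U$. With $c_m^{-1}=6(2\sqrt m)^m$,*
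$$c_m\,r^{m-1}d(f)\le A_r(f)\le\kappa_m\big(d(f)+r\big)^m\qquad(r>0).\tag{11}$$
*In particular, $c_m\,d(f)\le\inf_{r>0}r^{1-m}A_r(f)\le2^m\kappa_m\,d(f)$.*

*Proof.* *Step 1: The upper bound.* Let $g-f$ be finite and convex, $h\in\mathcal C_r$, and $V\Subset U$ open. Put $\psi=(f+h)*\rho_\delta$ and $\psi_1=(g+h)*\rho_\delta$, with $\delta$ small. At a local minimizer of $\psi-\langle v,\cdot\rangle$ we have $\nabla\psi=v$ and $0\le D^2\psi\le D^2\psi_1$. By the area formula and the convexity of $\psi_1$,
$$\Phi(\psi,V)\le\int_V\det D^2\psi_1\le\kappa_m(\operatorname{Lip}g+r)^m.$$
Let $\delta\to0$, using Lemma 2.1(ii), and then let $V$ increase to $U$.

*Step 2: The lower bound for bounded $f$.* Assume $A=A_r(f)<\infty$. The case $m=1$ of the lower bound is Lemma 3.1, so let $m\ge2$. Propositions 3.4 and 3.7 give a continuous function $\widetilde f=g-k$ that equals $f$ almost everywhere, with $\operatorname{Lip}g\le3(2\sqrt m)^mr^{1-m}A$. Lower semicontinuity implies $f\le\widetilde f$.

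Suppose that $f(x_0)<\widetilde f(x_0)$. Choose $x_1,p$ as in (2), with $x_1$ so close to $x_0$ that $f(x_1)<\widetilde f(x_1)$. The function $F=f+\frac r2\|\cdot-x_1\|$ is admissible for small $\varepsilon$, and $F-\langle p,\cdot\rangle$ has a strict local minimum at $x_1$.

By Lemma 3.3(ii), this minimum is also the essential infimum on every small box centred at $x_1$. This contradicts the continuity of $\widetilde f$. Hence $f=\widetilde f$ everywhere.

*Step 3: The general case.* Let again $A=A_r(f)<\infty$. Taking $h=r\|\cdot-x_1\|$ with $x_1$ from (2) shows that $A\ge\kappa_mr^m$.

Put $f_j=\min\{f,j\}$. A local minimizer of $f_j+h-\langle v,\cdot\rangle$ is a local minimizer of $f+h-\langle v,\cdot\rangle$ or of $h-\langle v,\cdot\rangle$. Therefore $A_r(f_j)\le A+\kappa_mr^m\le2A$.

Step 2 gives $g_j\in\mathcal C$ with $g_j(0)=0$, $\operatorname{Lip}g_j\le c_m^{-1}r^{1-m}A$, and $g_j-f_j$ convex. Along a subsequence $g_j\to g$. The limit $g-f$ satisfies the convexity inequality, never equals $+\infty$, and is finite at some point of the open set $U$. It is therefore finite everywhere. This proves (11).

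For the last assertion take $r=d(f)$ when $0<d(f)<\infty$, and let $r\to0$ when $d(f)=0$. $\square$

Baire's theorem now removes the uniformity in $h$.

**Theorem 3.9.** *Let $f$ be proper and lsc on an open convex set $\Omega\subset\mathbb R^m$. The following are equivalent.*

(i) *$f$ is finite and DC on $\Omega$.*

(ii) *For every $h\in\mathcal C$ and every compact $Z\subset\Omega$,*
$$\mathcal H^m\big(\{(x,v)\mid x\in Z,\ v\in\partial_M(f+h)(x)\}\big)<\infty.$$

(iii) *$\Phi(f+h,U)<\infty$ for every $h\in\mathcal C$ and every open $U\Subset\Omega$.*

(iv) *For every open $U\Subset\Omega$, the set of $h$ with $\Phi(f+h,U)<\infty$ is nonmeagre in $\mathcal C$.*

*Proof.* (i)⇒(ii) follows from (A). If $x$ locally minimizes $f+h-\langle v,\cdot\rangle$, then $v\in\partial_F(f+h)(x)$. Hence (B) gives (ii)⇒(iii). The implication (iii)⇒(iv) is Baire's theorem.

Assume (iv). Let $U\Subset\Omega$ be open and convex and contain a point where $f$ is finite. Then $f$ is bounded below on $U$. By Lemma 2.1, the sets $\{h\mid\Phi(f+h,U)\le j\}$ are closed, so one of them has an interior point $h_0$. For small $r$, this set contains $h_0+h$ for every $h\in\mathcal C_r$ with $h(0)=0$.

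Thus $A_r(f+h_0)<\infty$. By Theorem 3.8, $f+h_0$ is finite and DC on $U$, and so is $f$. Such sets $U$ cover $\Omega$, and (C) gives (i). $\square$

In particular, if $f$ is not DC, then (ii) fails for a residual set of functions $h$, and hence for some $C^1$ function $h$. For such $h$ the sum rule is exact, which leads to a comparison principle.

**Corollary 3.10.** *Let $f$ be proper and lsc on an open convex set $\Omega$, and let $f_1,\dots,f_k$ be DC on $\Omega$. If*
$$\partial_Ff(x)\subset\partial_{Cl}f_1(x)\cup\dots\cup\partial_{Cl}f_k(x)\qquad(x\in\Omega),$$
*then $f$ is finite and DC.*

*Proof.* Let $h\in\mathcal C$ be $C^1$. The graph of $\partial_F(f+h)$ lies in the union of the graphs of $\partial_{Cl}(f_i+h)$. By (A) and (B), $\Phi(f+h,U)<\infty$ for $U\Subset\Omega$. So condition (iv) holds. $\square$

We turn to positively homogeneous functions. Here the subdifferential at the origin replaces the graph, so we must check that different minimizers give different subgradients. Put $m=n-1$ and $\widehat f(x)=f(x,1)$ for $x\in\mathbb R^m$.

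**Lemma 3.11.** *Let $n\ge2$ and let $f:\mathbb R^n\to\mathbb R$ be lsc and positively homogeneous. If $\mathcal H^{n-1}(R(f))<\infty$, then $\Phi(\widehat f,\mathbb R^m)<\infty$.*

*Proof.* Let $x$ locally minimize $\widehat f-\langle v,\cdot\rangle$, with value $c$. By homogeneity, $f-\langle(v,c),\cdot\rangle$ has the local minimum $0$ at $\lambda(x,1)$ for every $\lambda>0$. Letting $\lambda\to0$ gives $(v,c)\in\partial_Mf(0)$.

For almost every $v$, different minimizers give different $c$, by Lemma 2.1(i). At most one of these points $(v,c)$ lies in $\partial_Ff(0)$, because that forces $c=\inf(\widehat f-\langle v,\cdot\rangle)$. With $\pi(v,c)=v$, result (B) yields
$$\Phi(\widehat f,\mathbb R^m)\le\mathcal H^m(R(f))+\mathcal H^m\big(\pi(\partial_Ff(0))\big).$$
The set $\partial_Ff(0)$ is bounded because $f$ is finite. $\square$

**Theorem 3.12.** *Let $n\ge2$ and let $f:\mathbb R^n\to\mathbb R$ be lsc and positively homogeneous. The following are equivalent.*

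(i) *$f$ is DS.*

(ii) *$\mathcal H^{n-1}\big(R(f+\delta^*(\cdot,K))\big)<\infty$ for every $K\in\mathcal K$.*

(iii) *This measure is finite for a nonmeagre set of $K\in\mathcal K$.*

*For $n=2$, these conditions are also equivalent to $\mathcal H^1(R(f))<\infty$.*

*Proof.* We use the $2n$ charts obtained from $x\mapsto(x,1)$ by permuting coordinates and changing the sign of the constant coordinate. The cones over $[-1,1]^m$ in these charts cover $\mathbb R^n\setminus\{0\}$.

(i)⇒(ii). The function $F=f+\delta^*(\cdot,K)$ is DS. Since $\partial_FF(0)$ is closed, each point of $R(F)$ is a limit of Fréchet subgradients at nonzero points. After rescaling and passing to a subsequence, these points have the form $(x_j,1)$ in one chart, with $x_j\to x\in[-1,1]^m$.

A Fréchet subgradient $(v_j,c_j)$ at $(x_j,1)$ satisfies $v_j\in\partial_F\widehat F(x_j)$. Since $F$ is linear along the ray, it also satisfies $c_j=\widehat F(x_j)-\langle v_j,x_j\rangle$. Thus $R(F)$ is covered by the images of the $2n$ graphs of $\partial_M\widehat F$ over $[-1,1]^m$ under
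$$(x,v)\mapsto\big(v,\widehat F(x)-\langle v,x\rangle\big).\tag{12}$$
This map is Lipschitz on those compact graphs, and (A) gives (ii).

(ii)⇒(iii) is Baire's theorem.

(iii)⇒(i). Fix a chart and put $U=(-2,2)^m$. For $h\in\mathcal C_r$ with $h(0)=0$, let $L_h$ be the closed convex hull of
$$\{(p,\ h(x)-\langle p,x\rangle)\mid x\in U,\ p\in\partial h(x)\}.$$
Then $\delta^*((x,1),L_h)=h(x)$ on $U$, and $L_h$ lies in the ball of radius $(1+4\sqrt m)r$ about the origin.

The function $K\mapsto\Phi\big(\widehat f+\delta^*((\cdot,1),K),U\big)$ is lsc by Lemma 2.1 and finite on a nonmeagre set by Lemma 3.11. It is therefore bounded near some $K_0$. Taking $K=K_0+L_h$ shows that $A_r\big(\widehat f+\delta^*((\cdot,1),K_0)\big)<\infty$ for small $r$.

Theorem 3.8 gives a Lipschitz function $g\in\mathcal C$, with $g(0)=0$, for which $g-\widehat f-\delta^*((\cdot,1),K_0)$ is convex on $U$. So $g-\widehat f$ is convex on $U$. By homogeneity, $\delta^*(\cdot,L_g)-f$ is convex on the open cone over $U$.

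Let $L$ be the Minkowski sum of the $2n$ sets $L_g$ obtained from the charts. Then $\delta^*(\cdot,L)-f$ is locally convex on $\mathbb R^n\setminus\{0\}$, and by homogeneity it is continuous at $0$. It is convex on segments that avoid $0$, and hence on all segments by approximation. So it is sublinear, and $f$ is DS.

If $n=2$ and $\mathcal H^1(R(f))<\infty$, Lemmas 3.11 and 3.1 supply $g$ in each chart directly, and the same argument applies. $\square$

A function $\varphi$ is *quasidifferentiable* at $x$ if its directional derivative $\varphi'(x;\cdot)$ exists and is DS [4]. Both parts of the following corollary are immediate from Theorem 3.12.

**Corollary 3.13.** *Let $n\ge2$.*

(i) *Suppose that $\varphi'(x;\cdot)$ exists and is finite and lsc on $\mathbb R^n$. Then $\varphi$ is quasidifferentiable at $x$ if and only if $R(\varphi'(x;\cdot)+\delta^*(\cdot,K))$ has finite $\mathcal H^{n-1}$ measure for every $K\in\mathcal K$.*

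(ii) *Suppose that a family of real-valued lsc positively homogeneous functions on $\mathbb R^n$ is stable under the addition of finite sublinear functions. If $\mathcal H^{n-1}(R(f))<\infty$ for all its members, then all its members are DS.*

Finally, we replace the subdifferential graph by a current. Write points of $\Omega\times\mathbb R^m$ as $(x,p)$. A function $f\in W^{1,1}_{\rm loc}(\Omega)$ is a *Monge–Ampère function* if there is an integer rectifiable $m$-current $T$ in $\Omega\times\mathbb R^m$ with the following properties:

- $\partial T=0$, and $T$ annihilates the symplectic form $\sum_idx_i\wedge dp_i$;
- $T$ has finite mass over each compact subset of $\Omega$;
- $T(\phi\,dx)=\int\phi(x,\nabla f(x))\,dx$ for all $\phi\in C_c^\infty(\Omega\times\mathbb R^m)$.

Such a current is unique [8, 12] (see [9, Sect. 2.5]) and is denoted by $\mathbb D(f)$. Every DC function is Monge–Ampère [17].

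**Theorem 3.14.** *Let $m\ge2$, let $\Omega\subset\mathbb R^m$ be open and convex, and let $f\in W^{1,1}_{\rm loc}(\Omega)$. Then $f+h$ is Monge–Ampère for every $h\in\mathcal C$ if and only if $f$ agrees almost everywhere with a DC function.*

*Proof.* The "if" part is [17]. For the converse, fix an open convex set $U\Subset\Omega$.

*Step 1: A uniform bound.* The mass of $\mathbb D(f+h)$ over $U$ is lsc in $h$. Indeed, let $h_j\to h$ with bounded masses. By the Federer–Fleming compactness theorem [7], a subsequence of the currents converges in $U\times\mathbb R^m$ to an integer rectifiable cycle. Since $\nabla h_j\to\nabla h$ almost everywhere, the limit has the defining properties of $\mathbb D(f+h)$ on $U$.

By Baire's theorem we may therefore assume, after adding a convex function to $f$, that this mass is at most $A$ for all $h\in\mathcal C_r$. Put $T=\mathbb D(f)$.

Let $V\subset U$ be open and convex, and let $H$ be smooth on $V$ with $G=D^2H>0$ and $\|\nabla H\|<r$. By uniqueness, $\mathbb D(f+sH)$ is the image of $T$ over $V$ under the diffeomorphism $(x,p)\mapsto(x,p+s\nabla H(x))$. Hence, for $0\le s\le1$,
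$$\int_{V\times\mathbb R^m}|\langle\vec T,\alpha_s\rangle|\,d\|T\|\le A,\qquad\alpha_s=\bigwedge_i\Big(dp_i+s\sum_jG_{ij}\,dx_j\Big).\tag{13}$$

*Step 2: The Hessian.* Let $\beta_{ij}$ be $dx_1\wedge\dots\wedge dx_m$ with $dx_j$ replaced by $dp_i$. For an $m$-vector $\xi$, let $B(\xi)$ be the matrix with entries $\langle\xi,\beta_{ij}\rangle$.

Take $\phi\in C_c^\infty(U)$ and a cut-off function $\chi$ equal to $1$ near $0$. Apply $\partial T=0$ to
$$(-1)^{j-1}\phi(x)\,\chi(p/k)\,p_i\bigwedge_{l\ne j}dx_l$$
and let $k\to\infty$. The derivatives of $\chi(p/k)p_i$ are uniformly bounded, so dominated convergence gives $T(\phi\beta_{ij})=-\int\partial_j\phi\,\partial_if$. Thus $D^2f$ is the projection to $U$ of the measure $B(\vec T)\|T\|$.

*Step 3: A pointwise inequality.* Every simple $m$-vector $\xi$ spanning a Lagrangian plane satisfies
$$P(G,B(\xi))\le C_m\int_0^1|\langle\xi,\alpha_s\rangle|\,ds.\tag{14}$$
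By density it suffices to consider $\xi=c\bigwedge_k(e_k,Qe_k)$ with $Q$ symmetric and $e_k$ the standard basis. Then $B(\xi)=cQ$ and, in the notation of (5),
$$\langle\xi,\alpha_s\rangle=c\det G\prod_k(s+\lambda_k).$$
The roots of a monic polynomial of degree $m$ are bounded by a constant times its $L^1(0,1)$ norm, by Cauchy's root bound and the equivalence of norms. Together with (6), this proves (14).

*Step 4: Conclusion.* Let $H$ be as in (7). The plane of $\vec T$ is Lagrangian $\|T\|$-almost everywhere. By Step 2 and the sublinearity of $P$, the left-hand side of (7) is at most
$$\int\rho_\delta(z)\int_{(U_\delta-z)\times\mathbb R^m}P\big(D^2H(x+z),B(\vec T)\big)\,d\|T\|\,dz.$$
By (13) and (14), applied to $H(\cdot+z)$, this is at most $C_mA$. Proposition 3.7 gives a DC representative of $f$ on $U$. These continuous representatives agree on overlaps, and (C) completes the proof. $\square$

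## 4 Examples

The first example shows that the convex summand cannot be omitted for $m\ge2$ or $n\ge3$, and that smooth summands do not suffice in Theorem 3.9.

**Example 4.1.** Let $m\ge2$, and let $\beta$ be smooth and compactly supported in the open unit ball, with $\nabla\beta(0)=e_1$. Put
$$z_j=(2^{-j},4^{-j},0,\dots,0),\qquad r_j=16^{-j},\qquad f(x)=\sum_{j\ge1}\frac{r_j}j\,\beta\Big(\frac{x-z_j}{r_j}\Big).$$
The balls of radius $r_j$ about $z_j$ are disjoint. The function $f$ is $C^1$, it is smooth away from $0$, and
$$\int\|D^2f\|^m=\sum_jj^{-m}\int\|D^2\beta\|^m<\infty.$$
By the area formula, the graph of $\nabla(f+h)$ has finite $\mathcal H^m$ measure over compact sets for every $C^2$ function $h$.

However, the derivative of $t\mapsto f(t,t^2,0,\dots,0)$ equals $1/j$ at $t=2^{-j}$ and vanishes between consecutive balls. It has infinite variation near $0$, so $f$ is not DC, by (C).

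For $m=2$, no polyhedral $h$ detects this either. Every line meets only finitely many of the discs, so $h$ is affine near each of the remaining ones. The graph of $\partial_M(f+h)$ is then covered by the subdifferential graph of a DC function and finitely many translates of the graph of $\nabla f$.

Finally, put $F(x,s)=sf(x/s)$ for $s>0$ and $F(x,s)=0$ otherwise. This function is Lipschitz and positively homogeneous on $\mathbb R^{m+1}$, and it is $C^1$ away from the origin. The set $R(F)$ lies in the image under (12) of the graph of $\nabla f$ over a compact set. Thus $\mathcal H^m(R(F))<\infty$, although $F$ is not DS.

**Example 4.2.** Both sides of (11) have the correct order. Let $U$ be the unit ball and $\lambda>0$.

For $f=\lambda\|x\|$ we have $d(f)=\lambda$. The choice $h=r\|x\|$ gives $A_r(f)=\kappa_m(\lambda+r)^m$, which is equality in the upper bound.

For $f=\lambda|x_1|$ we again have $d(f)=\lambda$. Now $f+h$ is convex, and its subgradients lie within distance $r$ of the segment $[-\lambda e_1,\lambda e_1]$. Hence
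$$A_r(f)\le2\kappa_{m-1}\lambda r^{m-1}+\kappa_mr^m.$$
For $r\le\lambda$ this matches the lower bound up to a dimensional factor.

**Example 4.3.** In Theorem 3.9(ii), subgradients of all sizes must be counted. For $f(t)=\sqrt{|t|}$ on $\mathbb R$ and any convex $h$, the graph of $\partial_M(f+h)$ has finite length in each bounded part of the plane. Yet $f$ is not DC, and the graph contains the whole vertical line over $0$.

In Theorem 3.12, infinite values must be excluded. If $f$ is the indicator function of a closed convex cone other than $\mathbb R^n$, then $f+\delta^*(\cdot,K)$ is convex. Its remainder is empty for every $K$, but $f$ is not DS.

## 5 Conclusions

The finite length of the remainder seen in the planar examples of [3] characterizes DS functions among real-valued lsc positively homogeneous functions on $\mathbb R^2$. In higher dimensions the same is true of finite area, provided that it persists under the addition of sublinear functions. Only the subgradients that come from local minimizers are needed to recover a decomposition.

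Two questions are left open. We do not know the optimal constant $c_m$ in Theorem 3.8. We also do not know which lsc functions are obtained if the graph in Theorem 3.9(ii) is only required to have finite measure on compact subsets of $\Omega\times\mathbb R^m$. This larger class contains the indicator functions of closed convex sets, so it is the natural one for problems with constraints.
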